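# Sharp Order Barriers for Local Implicit Regularizers of Full-Batch Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward error analysis describes an optimizer by differential equations of any order, and their correction terms are commonly read as implicit regularizers. We determine how far this reading extends for full-batch Adam with decay rates $\beta\le\alpha$, $\alpha>0$, in dimension at least 15. We compare Adam with the flow $\dot\phi=-\nabla(L+R)/\sqrt{(\nabla L)^2+\varepsilon}$. Each coefficient of $R$ in the learning rate may be any smooth function of finitely many derivatives of the loss. We also allow a near-identity change of variables of the same kind.

In the large-gradient limit ($\varepsilon=0$, no vanishing gradient coordinate), the best order is exactly three for $\beta<\alpha$ and exactly four for $\beta=\alpha$. Without the change of variables it is two. A recently proposed curvature regularizer attains order three, but only with a different weight and with the known $\ell_1$ regularizer removed. For fixed $\varepsilon>0$ the best order is one. These lower bounds already hold for linear classification with exponential loss on at most five samples. If the denominator may use a second modified loss, the order is still bounded in all sufficiently high dimensions.

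## 1 Introduction

A continuous approximation is most informative when it says what an optimizer adds to the loss. Gradient descent adds a squared gradient norm (Barrett & Dherin, 2021). When gradients are large relative to $\sqrt\varepsilon$, Adam with its usual decay rates subtracts an $\ell_1$ gradient norm (Cattaneo et al., 2024). Both descriptions have discretization error $O(\eta^2)$ in the learning rate $\eta$.

Anonymous (2027), called *the source* below, proposes approximations of arbitrary order and extracts further regularizers from the third. With $g=\nabla L$, they are

$$R_a=-\operatorname{sgn}(g)\cdot\nabla^2L\,\operatorname{sgn}(g)\quad(g^2\gg\varepsilon),\qquad R_g=g\cdot\nabla^2L\,g\quad(g^2\ll\varepsilon).$$

The extraction discards terms of the same order as those it keeps. Three questions therefore remain. Is a flow regularized by $R_a$ accurate to third order? Does each further order give another regularizer? Does some regularizer cover the transition between the two regimes? We answer them for all smooth regularizers built from derivatives of the loss, under the assumptions stated in the abstract.

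**Contributions.**

- At $\varepsilon=0$ we find the optimal order of a regularized flow, with and without a change of variables. For $\beta<\alpha$, no regularizer improves on the order that $R_a$ attains.
- We give the weight of $R_a$ that third-order accuracy forces, and show that the $\ell_1$ regularizer is incompatible with that accuracy.
- For fixed $\varepsilon>0$, no regularizer improves on the order of the unregularized flow. In high dimension, a second modified loss in the denominator does not give arbitrary order either.

**Organization.** Section 2 defines the approximations and states the barriers. Section 3 gives the optimal regularizers. Section 4 discusses limitations, and Appendix A contains the proofs.

### 1.1 Related Works

**Continuous Approximations of Gradient-based Optimizers.** Modified equations of every order are known for gradient descent (Miyagawa, 2022) and heavy ball (Lyu et al., 2025; Cattaneo & Shigida, 2025b). The closest work to ours is Cattaneo & Shigida (2025b). They show that heavy ball, on an invariant manifold, is exactly gradient descent on a modified loss. They also note that its modified ODE is not a gradient flow beyond second order. Our barriers survive both a change of variables and the passage to a discrete model, so Adam behaves differently.

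Our Lemma 1 iterates the memory removal of Cattaneo & Shigida (2025a). Measuring accuracy after a change of variables is Butcher's (1969) *effective order*; see also Hairer et al. (2006). Our invariant is a resonant normal-form coefficient. Its use is modeled on the invariance of scattering amplitudes under field redefinitions (Kamefuchi et al., 1961).

**Implicit Bias of Gradient-based Optimizers.** Xie & Li (2024) bound Adam's average update using telescoping logarithms. Fernández-Hernández et al. (2026) use the logarithmic drift of the gradient to explain why equal decay rates are special. Both ideas appear in Lemma 3. Vardi & Shamir (2021) and Gronich & Vardi (2026) exclude regularizers for limit points or limiting directions in particular models. We study the accuracy of a regularizer along the trajectory.

**Notations and Conventions.** Superscripts are coordinates, and scalar functions act elementwise. As in the source, $\beta$ and $\alpha$ are the decay rates of the first and second moments. Throughout, $0\le\beta\le\alpha<1$, $\alpha>0$ and $\varepsilon\ge0$ are fixed, and $\eta\to0$. Put

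$$a=\frac{\alpha}{1-\alpha},\quad b=\frac{\beta}{1-\beta},\quad p=a-b,\quad A=a(a+1),\quad B=b(b+1),$$

$$c=A-\frac{B+p^2}{2}=\frac{a^2}{2}+\Big(a-\frac b2\Big)+bp>0.$$

Where no coordinate of $g$ vanishes, let $s=\operatorname{sgn}(g)$ and $D=s\cdot\nabla$. Then $\|g\|_1=DL$ and $R_a=-D^2L$.

## 2 A Framework for Regularized Approximations and Their Order Barriers

Full-batch Adam starts from $\mathbf m_0=\mathbf v_0=0$ and iterates

$$\mathbf m_{k+1}=\beta\mathbf m_k+(1-\beta)g_k,\qquad \mathbf v_{k+1}=\alpha\mathbf v_k+(1-\alpha)g_k^2,\qquad \theta_{k+1}=\theta_k-\eta\frac{\hat{\mathbf m}_{k+1}}{\sqrt{\hat{\mathbf v}_{k+1}+\varepsilon}}.$$

Here $g_k=\nabla L(\theta_k)$, and hats denote the usual bias correction.

A *run* consists of a loss $L\in C^\infty(\mathbb R^d)$, a point $\theta_0$, and times $0<t_0<T$. If $\varepsilon=0$, we require that no coordinate of $g$ vanish on the segment $\theta_0-t\operatorname{sgn}g(\theta_0)$, $0\le t\le T$. This is the limiting form of the regime $g^2\gg\varepsilon$. The time $t_0$ discards the initial transient, as the source does by taking $k$ large.

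A quantity is *local* if it is a fixed smooth function of $\nabla L(\theta),\dots,\nabla^JL(\theta)$ for some finite $J$. The function may depend on $\alpha,\beta,\varepsilon,d$. If $\varepsilon=0$, it need only be defined where all $g^i\ne0$. Examples at $\varepsilon=0$ include $\|g\|_1$, $R_a$, $R_g$, $\operatorname{tr}\nabla^2L$ and $\log|g^i|$.

**Definition.** A *scheme* is a pair of finite sums with local coefficients,

$$R=\sum_{j\ge1}\eta^jR_j,\qquad \Psi(\theta)=\theta+\sum_{j\ge1}\eta^j\Psi_j(\theta).$$

Its regularized flow is

$$\dot\phi=F^R(\phi):=-\frac{\nabla(L+R)(\phi)}{\sqrt{g(\phi)^2+\varepsilon}}.\tag{1}$$

Let $k_0=\lceil t_0/\eta\rceil$, and start the flow at $\phi(k_0\eta)=\Psi(\theta_{k_0})$. The *discretization error* is

$$\max_{k_0\le k\le T/\eta}|\phi(k\eta)-\Psi(\theta_k)|.$$

The scheme has *order* $\rho$ if this is $O(\eta^\rho)$ on every run.

The usual notion of implicit regularization has $\Psi=\mathrm{id}$. Allowing $\Psi$ lets us discard corrections that are total time derivatives. Some restriction on $\Psi$ is necessary, since any two nonvanishing vector fields are conjugate near a point.

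**Intuition.** Perturb a linear loss by a few exponentials whose exponents sum to zero. Their interaction produces a steady drift that no local change of variables can alter. The drift shows how the regularizer would have to respond to each pair of perturbations. That response is a second derivative, so it must be symmetric. For $\beta<\alpha$ and $\varepsilon=0$, fourth-order accuracy requires an asymmetric response.

**Theorem 1 (Sharp Order Barriers).** *Let $d\ge15$. The largest order $\rho_*$ of a scheme is given by Table 1. For every scheme in the relevant class, there is a run with error $\Omega(\eta^{\rho_*})$ on a loss $L(\theta)=\sum_m e^{-x_m\cdot\theta}$ with at most five linearly independent samples $x_m$.*

Table 1: The optimal order $\rho_*$.

| | $\Psi=\mathrm{id}$ | any local $\Psi$ |
|---|---|---|
| $\varepsilon=0,\ \beta<\alpha$ | 2 | 3 |
| $\varepsilon=0,\ \beta=\alpha$ | 2 | 4 |
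| $\varepsilon>0$ | 1 | 1 |

The table is unchanged if (1) is replaced by the iteration $\phi_{k+1}=\phi_k+\eta F^R(\phi_k)$; see Appendix A.4.

Equation (1) keeps Adam's denominator, as the source does. A *two-loss scheme* may modify it. It has a further sum $Q=\sum_{j\ge1}\eta^jQ_j$ with local coefficients and uses

$$\dot\phi=-\frac{\nabla(L+Q+R)}{\sqrt{(\nabla(L+Q))^2+\varepsilon}}.\tag{2}$$

**Theorem 2 (Two Modified Losses).** *There are finite $\rho_0$ and $d_0$, depending on $\alpha,\beta,\varepsilon$, such that no two-loss scheme has order $\rho_0$ in any dimension $d\ge d_0$.*

## 3 Optimal Regularizers of Adam and Implicit Bias

The proof of Theorem 1 produces explicit schemes.

**Corollary 1.1 (Optimal Regularizers).** *Let $\varepsilon=0$. In every dimension, the following scheme has order three:*

$$R=c\,\eta^2R_a,\qquad \Psi^i=\theta^i+s^i\Big(\eta p\log|g^i|+\eta^2\,\frac{p^2-B}{2}\,\frac{Dg^i}{g^i}\Big).\tag{3}$$

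*If $\alpha=\beta$, then a suitable $\Psi=\mathrm{id}+O(\eta^2)$ gives order four with*

$$R=\frac A2\,\eta^2R_a-\frac{A(1+2a)}2\,\eta^3D^3L.\tag{4}$$

**Corollary 1.2 (Rigidity).** *Let $\varepsilon=0$ and $d\ge15$. In a scheme of order three, $R_1$ cannot be a nonzero multiple of $\|g\|_1$. If $R_2$ is a multiple of $R_a$, the multiple is $c$.*

The source's Table 2 adds $R_a$ to the $\ell_1$ term. No change of variables makes that combination accurate to third order. The $\ell_1$ term has to be absorbed into the logarithm in (3).

The weight also changes. The source's Eq. (97) gives $R_a$ the weight $A-B$. At $(\beta,\alpha)=(0.9,0.999)$ this is $998{,}910$, whereas $c=508{,}905$. At $\alpha=\beta$ it vanishes, whereas $c=A/2$.

Finally, Eq. (11) below gives the velocity of coordinate $i$, up to total derivatives and $O(\eta^3)$, as

$$-s^i\big[1-c\eta^2(Dg^i/g^i)^2\big].$$

Since $c>0$, the accumulating part of the third-order correction never makes a coordinate faster than sign descent.

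## 4 Discussion

Adam has modified equations of every order, but in high dimension only finitely many of them can be written with local regularizers. In the large-gradient limit with $\beta<\alpha$, the source's $R_a$ reaches the highest order possible for (1). No regularizer in (1) keeps that accuracy across the transition to small gradients.

The results concern full-batch Adam with $\varepsilon$ inside the square root. They do not cover nonlocal regularizers, or nonsmooth ones such as the largest Hessian eigenvalue. The dimension 15 is not optimized, and Theorem 2 does not identify the optimal order for two-loss schemes.

## References

Anonymous. Continuous approximation for gradient-based optimization: Arbitrary-order discretization error and implicit bias. Under review, ICLR 2027.

D. Barrett and B. Dherin. Implicit gradient regularization. ICLR, 2021.

J. Butcher. The effective order of Runge–Kutta methods. *Lecture Notes in Mathematics* 109, 1969.

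M. Cattaneo, J. Klusowski, and B. Shigida. On the implicit bias of Adam. ICML, 2024.

M. Cattaneo and B. Shigida. How memory in optimization algorithms implicitly modifies the loss. arXiv:2502.02132, 2025a.

M. Cattaneo and B. Shigida. Modified loss of momentum gradient descent: Fine-grained analysis. arXiv:2509.08483, 2025b.

A. Fernández-Hernández et al. Why $\beta_1=\beta_2$ is dynamically special in Adam. arXiv:2601.21739, 2026.

E. Gronich and G. Vardi. Watch your step: Adam's margin maximization bias depends on the learning rate schedule. arXiv:2611.01929, 2026.

E. Hairer, C. Lubich, and G. Wanner. *Geometric Numerical Integration*. Springer, 2006.

S. Kamefuchi, L. O'Raifeartaigh, and A. Salam. Change of variables and equivalence theorems in quantum field theories. *Nuclear Physics* 28, 1961.

B. Lyu et al. Heavy-ball momentum method in continuous time and discretization error analysis. arXiv:2506.14806, 2025.

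T. Miyagawa. Toward equation of motion for deep neural networks. NeurIPS, 2022.

G. Vardi and O. Shamir. Implicit regularization in ReLU networks with the square loss. COLT, 2021.

S. Xie and Z. Li. Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization. ICML, 2024.

## Appendix A. Proofs of Theorems and Corollaries

### A.1 Preliminaries

Let $h(x)=(x^2+\varepsilon)^{-1/2}$ and $\nu(x)=xh(x)$. When $\varepsilon=0$, we reflect coordinates so that $g>0$. Then $\nu=1$ and $h=1/x$.

Let $J_x$ be geometric, with $\Pr(J_x=j)=(1-x)x^j$ for $j\ge0$. Thus $J_\alpha$ has mean $a$ and variance $A$, and $J_\beta$ has mean $b$ and variance $B$. For a time derivative $\partial$, also written with dots, define the formal series in $\eta$

$$M_x=\mathbb E\,e^{-\eta J_x\partial},\qquad \mathcal U[g]=\frac{M_\beta g}{\sqrt{M_\alpha(g^2)+\varepsilon}}.$$

**Lemma 1 (Modified Field).** *There is a formal series $F=\sum_{j\ge0}\eta^jF_j$ of local fields such that, with $\partial=F\cdot\nabla$,*

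$$\frac{e^{\eta\partial}-1}{\eta}\,\theta=-\mathcal U[g].\tag{5}$$

*On every run, the flow $\Phi^\rho$ of $\sum_{j<\rho}\eta^jF_j$, started at $\theta_{k_0}$, tracks Adam with error $O(\eta^\rho)$.*

*Proof.* The coefficient of $\eta^j$ in (5) expresses $F_j$ locally in terms of $F_0,\dots,F_{j-1}$. This defines $F$, with $F_0=-\nu(g)$.

Since $\beta\le\alpha$, Jensen's inequality gives $\hat{\mathbf m}^2\le\hat{\mathbf v}/(1-\alpha)$. Steps are therefore $O(\eta)$, and $g_{k-j}=g_k+O(j\eta)$. Hence $\theta_{k+1}=\theta_k+\eta F_0(\theta_k)+O(\eta^2)$ near the trajectory of $F_0$. Grönwall's inequality keeps the iterates near that trajectory.

We show by induction on $\rho$ that, for every $t_0>0$,

$$\theta_{k+1}=\Phi^\rho_\eta(\theta_k)+O(\eta^{\rho+1})\qquad(t_0\le k\eta\le T).$$

The case $\rho=1$ was just shown. The claim for $\rho$, applied with $t_0/2$, gives

$$\theta_{k-j}=\Phi^\rho_{-j\eta}(\theta_k)+O(j\eta^{\rho+1})\qquad(j\le\eta^{-1/2}).$$

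Older gradients and the bias corrections contribute less than any power of $\eta$. The coefficients of $\mathcal U[g]$ through $\eta^\rho$ involve only $F_0,\dots,F_{\rho-1}$. By Taylor's theorem, Adam's update direction therefore equals $\mathcal U[g](\theta_k)$ up to $O(\eta^{\rho+1})$. Equation (5) gives the claim for $\rho+1$. Grönwall's inequality turns the one-step bound into the global bound. ∎

**Lemma 2 (Order Criterion).** *A scheme has order $\rho$ if, for all losses,*

$$(\nabla\Psi)F\equiv F^R\circ\Psi\pmod{\eta^\rho}.\tag{6}$$

*If (6) fails at a point for a loss $L$, then some run on $L$ has error $\Omega(\eta^{\rho-1})$. The same holds for (2).*

*Proof.* By Lemma 1, we may replace Adam by a solution $\theta(t)$ of a high truncation of $F$. The difference $\Psi(\theta(t))-\phi(t)$ solves a linear equation with bounded coefficients, forced by the defect in (6). Grönwall's inequality gives the first claim.

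For the second, take a small ball around the point. Let $\eta^jZ$, with $j<\rho$, be the first term of the defect that is not identically zero there. Choose a short run in the ball whose limiting trajectory is, at time $t_0$, at a point $\theta_*$ with $Z(\theta_*)\ne0$. The difference is

$$\eta^j\big[(t-t_0)Z(\theta_*)+O((t-t_0)^2)+O(\eta)\big].$$

Fix $t-t_0$ small and let $\eta\to0$. ∎

Write $\simeq$ for equality up to $\partial$ of a series whose coefficients are smooth functions of $g,\dot g,\dots$.

**Lemma 3 (Expansion of the Update).** *For every $\varepsilon\ge0$,*

$$\mathcal U[g]=\nu(g)+\eta\,(ph-a\nu')(g)\,\dot g+O(\eta^2)\simeq\nu(g)+O(\eta^2).\tag{7}$$

*If $\varepsilon=0$ and $y=\dot g/g$, then*

$$\mathcal U[g]=1+\eta py-\eta^2\big[(A-B-\tfrac p2)\dot y+cy^2\big]+O(\eta^3)\simeq1-c\eta^2\frac{\ddot g}{g}+O(\eta^3).\tag{8}$$

*If also $\alpha=\beta$, then, up to $\partial$ of a series that is $O(\eta^2)$,*

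$$\mathcal U[g]\simeq1-\frac A2\eta^2\frac{\ddot g}g+\frac{A(1+2a)}2\eta^3\frac{\partial^3g}g-\eta^4\Big[\frac{A(1+12A)}{24}\frac{\partial^4g}g+\frac{A(2+9A)}8y^4\Big]+O(\eta^5).\tag{9}$$

*Proof.* Equation (7) follows from $M_\beta=1-\eta b\partial+O(\eta^2)$, $M_\alpha=1-\eta a\partial+O(\eta^2)$ and $\nu'=h-x^2h^3$.

For $\varepsilon=0$, put

$$Y_x=-\eta J_xy+\tfrac12\eta^2J_x^2\dot y-\tfrac16\eta^3J_x^3\ddot y+\cdots.$$

Then $\log\mathcal U=\log\mathbb Ee^{Y_\beta}-\frac12\log\mathbb Ee^{2Y_\alpha}$. Since $\mathbb EJ_\alpha^2=2A-a$ and $\mathbb EJ_\beta^2=2B-b$,

$$\log\mathcal U=\eta py-\eta^2\big[(A-B-\tfrac p2)\dot y+(A-\tfrac B2)y^2\big]+O(\eta^3).$$

Differentiating $\dot g=yg$ and using $y\ddot y\simeq-\dot y^2$ gives

$$\ddot g/g=\dot y+y^2,\qquad \partial^3g/g\simeq y^3,\qquad \partial^4g/g\simeq y^4-\dot y^2.\tag{10}$$

Exponentiating now proves (8).

Let $\alpha=\beta$ and $J=J_\alpha$, and let $K_j$ be the cumulants of $Y_\alpha$. Then

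$$\log\mathcal U=-\tfrac12K_2-\tfrac12K_3-\tfrac7{24}K_4+O(\eta^5).$$

The third and fourth cumulants of $J$ are $A(1+2a)$ and $A(1+6A)$. Also $\operatorname{Var}J^2=A(1+12a+20a^2)$ and $\operatorname{Cov}(J,J^3)=A(1+12a+18a^2)$. Dropping $y\dot y$ and $y^2\dot y$, which are total derivatives, we get modulo $\eta^5$

$$K_2\simeq A\eta^2y^2+\eta^4\Big[\frac{\operatorname{Var}J^2}4-\frac{\operatorname{Cov}(J,J^3)}3\Big]\dot y^2=A\eta^2y^2-\frac{A(1+12A)}{12}\eta^4\dot y^2,$$

$$K_3\simeq-A(1+2a)\eta^3y^3,\qquad K_4=A(1+6A)\eta^4y^4.$$

Finally, $\mathcal U=1+\log\mathcal U+A^2\eta^4y^4/8+O(\eta^5)$. Substituting and applying (10) gives (9). ∎

### A.2 Attaining the Orders, and Proof of Corollary 1.1

The scheme $R=0$, $\Psi=\mathrm{id}$ has order one. Now let $\varepsilon=0$. Equation (5) says $F=-(1-\eta\partial/2+\cdots)\,\mathcal U[g]$, so (8) gives

$$F=-1-\eta py+\eta^2\big[(A-B)\dot y+cy^2\big]+O(\eta^3).\tag{11}$$

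Here $\partial=-D+O(\eta)$. Hence $F=-1+\eta p\,Dg/g+O(\eta^2)$. So $R=-\eta p\|g\|_1$ has order two with $\Psi=\mathrm{id}$, as in Cattaneo et al. (2024).

For $\Psi$ as in (3), Eq. (11) and the identity $A-B-c=(p^2-B)/2$ give

$$\partial\Psi=-1+c\eta^2(\dot y+y^2)+O(\eta^3)=-1+c\eta^2\frac{D^2g}{g}+O(\eta^3).$$

This is $F^R(\theta)$ for $R=-c\eta^2D^2L$. Evaluating at $\Psi(\theta)$ instead changes it by $O(\eta^3)$. Thus (6) holds with $\rho=3$.

If $\alpha=\beta$, then $\partial=-D+O(\eta^2)$. Moreover $F+\mathcal U[g]$ is $\partial$ of a local series that is $O(\eta^3)$. Absorb this and the total derivatives in (9) into $\Psi=\mathrm{id}+O(\eta^2)$. Then

$$\partial\Psi=-1+\frac A2\eta^2\frac{D^2g}g+\frac{A(1+2a)}2\eta^3\frac{D^3g}g+O(\eta^4).$$

This is $F^R(\theta)$ for (4). Evaluating at $\Psi(\theta)$ now costs $O(\eta^4)$. ∎

### A.3 An Invariant of Local Changes of Variables

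Fix $\gamma\in\mathbb R^d$ with positive coordinates. For small $\delta_m>0$, consider the *test losses*

$$L=\gamma\cdot\theta+\sum_{m=1}^nX_m,\qquad X_m=\delta_me^{\kappa_m\cdot\theta},\qquad\sum_{m=1}^n\kappa_m=0.$$

Every local quantity is a smooth function of $X_1,\dots,X_n$. We take its Taylor series at zero modulo all $X_m^2$, so we compute with $\delta_m^2=0$. This truncation respects products and $\theta$-derivatives. A set subscript denotes a product, as in $X_S=\prod_{m\in S}X_m$, and $[n]=\{1,\dots,n\}$.

In particular,

$$R=\text{const}+\sum_m r(\kappa_m)X_m+\sum_{m<l}r(\kappa_m,\kappa_l)X_mX_l+\cdots.$$

The coefficients are derivatives of a fixed smooth function in the directions $(\kappa,\kappa^{\otimes2},\dots)$. Write $r_j$ for the coefficient of $\eta^j$ in $r$. Then $r_j(\kappa)$ and $r_j(\kappa',\kappa)$ are polynomials that do not depend on $n$. They vanish when an argument is zero, and **$r_j(\kappa',\kappa)$ is symmetric**.

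Put $\omega_m=\nu(\gamma)\cdot\kappa_m$ and $x_m(t)=\delta_me^{-\omega_mt}$. Define $\omega$ and $\omega'$ in the same way from $\kappa$ and $\kappa'$. For rates summing to zero, let $U_n(\omega_1,\dots,\omega_n)$ be the coefficient of $\delta_{[n]}$ in $\mathcal U[1+\sum_m x_m]$, with $\partial=d/dt$. Since $x_{[n]}$ is constant in time, total derivatives contribute nothing to $U_n$.

Below, derivatives of $\nu$ and $h$ without an argument are evaluated at 1.

**Lemma 4 (Necessary Identities).** *Suppose at least $2^n-2$ coordinates of $\gamma$ equal 1, and (6) holds at $\theta=0$ for all test losses. Write $\kappa=\kappa_n$. Then, modulo $\eta^\rho$, for $n\ge2$,*

$$U_n(\omega_1,\dots,\omega_n)\equiv\nu^{(n)}+h^{(n-1)}\sum_{m\le n}r(\kappa_m).\tag{12}$$

*For $n\ge3$ and $\omega\ne0$,*

$$\begin{aligned}&\sum_{m<n}(\kappa_m\cdot\xi)\,U_{n-1}(\omega_1,\dots,\omega_m+\omega,\dots,\omega_{n-1})\\&\qquad\equiv h^{(n-2)}\sum_{m<n}r(\kappa_m,\kappa)-(\kappa\cdot\tilde\xi)\Big[\nu^{(n-1)}+h^{(n-2)}\sum_{m<n}r(\kappa_m)\Big].\end{aligned}\tag{13}$$

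*Here $\xi$ and $\tilde\xi$ are the linear responses of Adam and of (1). With $e=(a+\frac12)\nu'-ph$, they are*

$$\xi^i=\kappa^i\Big[\frac{\nu'(\gamma^i)}\omega+\eta\,e(\gamma^i)+O(\eta^2)\Big],\qquad\tilde\xi^i=\kappa^i\,\frac{\nu'(\gamma^i)+h(\gamma^i)r(\kappa)}{\omega}.\tag{14}$$

*If $\Psi=\mathrm{id}$, then also $\xi\equiv\tilde\xi$.*

*Proof.* By smoothness, (6) holds for the truncated Taylor series in $X$. We first take the $\kappa_m$ generic subject to $\sum_m\kappa_m=0$. In particular, no nonempty proper subset of the $\omega_m$ sums to zero.

**Step 1: the drift is invariant.** Both $F$ and $F^R$ equal $-\nu(\gamma)$ at $X=0$. Each has a unique formal solution

$$\theta(t)=-\nu(\gamma)t+\sum_{\emptyset\ne S\subsetneq[n]}\theta_S\,x_S(t)-tW\delta_{[n]},\tag{15}$$

with constant vectors $\theta_S$ and $W$. Indeed, along (15),

$$X_m=x_m\exp\Big(\kappa_m\cdot\sum_S\theta_Sx_S\Big).$$

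The coefficient of $x_S$ in the field involves only $\theta_{S'}$ with $S'\subsetneq S$. Dividing it by $-\sum_{m\in S}\omega_m$ determines $\theta_S$. The coefficient of $\delta_{[n]}$ determines $W$. Write $W$ for the drift of $F$ and $\tilde W$ for that of $F^R$.

Apply $\Psi$ to the solution for $F$. By (6), the result solves (1) modulo $\eta^\rho$. Since $\Psi-\mathrm{id}$ is a polynomial in $X$, this has three effects:

- It changes the vectors $\theta_S$.
- It adds a constant multiple of $\delta_{[n]}$, which affects no $X_m$.
- It adds a constant vector $\psi=O(\eta)$, which amounts to replacing $\delta_m$ by $\delta_me^{\kappa_m\cdot\psi}$.

The last replacement preserves $\delta_{[n]}$, because $\sum_m\kappa_m=0$. Uniqueness gives $W\equiv\tilde W$.

Let $\xi$ and $\tilde\xi$ be the two values of $\theta_{\{n\}}$. They agree if $\Psi=\mathrm{id}$. Linearizing (1) gives $\tilde\xi$ in (14). Linearizing (5) with the help of (7) gives

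$$\frac{1-e^{-\eta\omega}}{\eta}\,\xi^i=\kappa^i\big[\nu'-\eta\omega(ph-a\nu')\big](\gamma^i)+O(\eta^2),$$

which is the formula for $\xi$.

**Step 2: many coordinates separate the terms.** By (5), $W^i$ is the coefficient of $\delta_{[n]}$ in $\mathcal U[g^i]$. Likewise $\tilde W^i$ is its coefficient in $\nu(g^i)+h(g^i)\nabla_iR$. Each is evaluated along its own solution, and

$$g^i=\gamma^i+\sum_m\kappa_m^iX_m,\qquad\nabla_iR=\sum_m\kappa_m^iX_m\frac{\partial R}{\partial X_m}.$$

Each displayed factor $\kappa_m^i$ comes with a factor $\delta_m$. Thus, whenever $\gamma^i=1$,

$$W^i=P(\kappa_1^i,\dots,\kappa_n^i),\qquad\tilde W^i=\tilde P(\kappa_1^i,\dots,\kappa_n^i).$$

The polynomials $P(z)$ and $\tilde P(z)$ have degree at most one in each variable and no constant term. Their coefficients depend on the vectors $\kappa_m$, but not on $i$.

Restricted to the hyperplane $\sum_mz_m=0$, such polynomials span a space of dimension at most $2^n-2$. Evaluation at $2^n-2$ generic points of the hyperplane is injective on this space. So $P-\tilde P$ vanishes on the hyperplane modulo $\eta^\rho$, and is divisible by $\sum_mz_m$. The quotient has degree zero in every variable. Hence all coefficients of degree at least two agree.

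**Step 3: two coefficients.** In the coefficient of $z_1\cdots z_n$, every $\delta_m$ is already used, so each $X_m$ may be replaced by $x_m$. This gives (12).

In the coefficient of $z_1\cdots z_{n-1}$, only $\delta_n$ is missing. For Adam it must come from one of the corrections in

$$X_m=x_m+(\kappa_m\cdot\xi)\,x_mx_n+\cdots.$$

The product $x_mx_n$ has rate $\omega_m+\omega$, which gives the left side of (13). For (1), it comes from the same correction with $\tilde\xi$, or from the term $r(\kappa_m,\kappa)X_mX_n$ of $R$. Since $\sum_{m<n}\kappa_m=-\kappa$, this gives the right side.

At each order in $\eta$, Eq. (12) and $\omega$ times Eq. (13) are polynomial identities. They therefore extend to nongeneric $\kappa_m$. ∎

### A.4 Proof of Theorem 1 and Corollary 1.2

In each case we assume (6) for the test losses with $n\le4$ and $\rho=\rho_*+1$, and reach a contradiction. We use one elementary fact.

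> **(F)** If $f$ is a polynomial and $f(\kappa_1)+f(\kappa_2)+f(\kappa_3)$ is constant on a set $\{\kappa_1+\kappa_2+\kappa_3=\text{const}\}$, then $f$ is affine.

To see this, differentiate along the constraint. This gives $\nabla f(\kappa_1)=\nabla f(\kappa_3)$ for arbitrary $\kappa_1,\kappa_3$.

**Consequences of order three at $\varepsilon=0$.** Take $\gamma=(1,\dots,1)$. Then $h''=2$, and (8) gives

$$U_3=-2c\eta^2(\omega_1^2+\omega_2^2+\omega_3^2)+O(\eta^3).$$

By (12) with $n=3$ and (F), there are vectors $\lambda,\lambda'$ with

$$r_1(\kappa)=\lambda\cdot\kappa,\qquad r_2(\kappa)=\lambda'\cdot\kappa-c\omega^2.\tag{16}$$

Equation (14) reads $\xi=-\eta p\kappa+O(\eta^2)$ and $\tilde\xi=\kappa\,r(\kappa)/\omega$. With all sums over $m\le3$, Eq. (13) for $n=4$ becomes

$$\begin{aligned}&\sum r(\kappa_m,\kappa)-\frac{|\kappa|^2r(\kappa)}{\omega}\sum r(\kappa_m)\\&\qquad\equiv pc\,\eta^3\Big[2\omega\sum\omega_m\,\kappa_m\cdot\kappa-|\kappa|^2\Big(\omega^2+\sum\omega_m^2\Big)\Big]+O(\eta^4).\end{aligned}\tag{17}$$

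Its coefficient of $\eta^2$ is

$$\sum r_2(\kappa_m,\kappa)=-\frac{|\kappa|^2(\lambda\cdot\kappa)^2}{\omega}.$$

By (F) and $r_2(0,\kappa)=0$, the polynomial $r_2(\kappa',\kappa)$ is linear in $\kappa'$. By symmetry it is bilinear. The left side is then $-r_2(\kappa,\kappa)$, which is homogeneous of degree two. The right side is homogeneous of degree three. Therefore

$$\lambda=0.\tag{18}$$

This proves Corollary 1.2. Indeed, $R_1=\mu\|g\|_1$ gives $r_1(\kappa)=\mu\omega$, so $\mu=0$. Similarly $R_2=\mu R_a$ gives $r_2(\kappa)=-\mu\omega^2$, so $\mu=c$ by (16).

**No order three for $\varepsilon=0$ and $\Psi=\mathrm{id}$.** We would have $\xi\equiv\tilde\xi$ modulo $\eta^3$. If $\beta<\alpha$, then $\xi=-\eta p\kappa+O(\eta^2)$ with $p\ne0$, whereas (18) gives $\tilde\xi=O(\eta^2)$. If $\beta=\alpha$, the linearization $M_\beta-M_\alpha$ of $\mathcal U$ vanishes, so $\xi=0$. This forces $r_2(\kappa)=0$, contradicting (16).

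**No order four for $\varepsilon=0$ and $\beta<\alpha$.** By (18), the product on the left of (17) is $O(\eta^4)$. Apply (F) to the coefficient of $\eta^3$, with $\kappa$ fixed:

$$r_3(\kappa',\kappa)=pc\,\big[2\omega\omega'\,\kappa\cdot\kappa'-|\kappa|^2\omega'^2\big]+(\text{affine in }\kappa').$$

The first term is the entire part of $r_3$ of degree two in each argument, so it must be symmetric. Since $pc\ne0$, this requires

$$|\kappa|^2\omega'^2=|\kappa'|^2\omega^2$$

identically. That fails when $\kappa\ne0$, $\omega=0$ and $\omega'\ne0$.

**No order five for $\varepsilon=0$ and $\beta=\alpha$.** The term $\partial^4g/g$ contributes $-6\sum_m\omega_m^4$ to $U_4$. The term $y^4$ contributes $24\,\omega_1\omega_2\omega_3\omega_4$. By (9), the coefficient of $\eta^4$ in (12) has the form

$$\sum_{m\le4}f(\kappa_m)=A(2+9A)\,\omega_1\omega_2\omega_3\omega_4,$$

where $f$ is a polynomial with $f(0)=0$. Setting $\kappa_4=0$ and using (F) shows that $f$ is linear. The left side then vanishes identically. The right side does not, since $A>0$.

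**No order two for $\varepsilon>0$.** Take $\gamma=(1,\dots,1,2)$. In (13), set $\kappa_1=-\kappa$ and $\kappa_m=0$ for $1<m<n$. By (7), $U_{n-1}=\nu^{(n-1)}+O(\eta^2)$. So for $n=3,4$,

$$\big[\kappa\cdot\xi-\kappa\cdot\tilde\xi\big]\nu^{(n-1)}+\big[r(-\kappa,\kappa)-(\kappa\cdot\tilde\xi)\,r(-\kappa)\big]h^{(n-2)}\equiv0\pmod{\eta^2}.$$

The brackets do not depend on $n$. The two equations are independent, because $\nu''(x)/h'(x)=3\varepsilon/(x^2+\varepsilon)$ has nonzero derivative at 1. Hence the first bracket vanishes. By (14),

$$r_1(\kappa)\sum_ih(\gamma^i)(\kappa^i)^2=\omega\sum_ie(\gamma^i)(\kappa^i)^2.$$

The polynomial $r_1$ is thus homogeneous of degree one and vanishes where $\omega=0$. It is a multiple of $\omega$, so $e(\gamma^i)/h(\gamma^i)$ does not depend on $i$. But

$$\frac{e(x)}{h(x)}=\Big(a+\frac12\Big)\frac{\varepsilon}{x^2+\varepsilon}-p\tag{19}$$

takes different values at 1 and 2.

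**The hard losses.** In each case, (6) fails at $\theta=0$ for a test loss with $n\le4$. Failure is an open condition on finitely many derivatives of $L$. It persists when $\gamma\cdot\theta$ is replaced by $Me^{\gamma\cdot\theta/M}$ with $M$ large. It also persists when the exponent vectors are perturbed to be linearly independent. A translation of $\theta$ then makes all weights equal to 1. Lemma 2 gives a run on this loss with error $\Omega(\eta^{\rho_*})$. Together with Appendix A.2, this proves Theorem 1. ∎

**The discrete model.** The iteration $\phi_{k+1}=\phi_k+\eta F^R(\phi_k)$ has a modified field defined by $(e^{\eta\partial}-1)\phi=\eta F^R$, as in Lemma 1. In Lemma 4, the only change is that $\tilde\xi$ gains the factor $\eta\omega/(1-e^{-\eta\omega})$. At $\varepsilon=0$ this affects none of the arguments above. For $\varepsilon>0$ it replaces $a+\frac12$ in (19) by $a$, which is still positive.

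For the upper bounds, the modified field differs from $F^R$ by $-\frac\eta2\partial F^R+\cdots$. This is within the allowed error for the schemes of orders one, two and three. For (4), it is $\partial$ of a local $O(\eta^3)$ term, which can be absorbed into $\Psi$.

### A.5 Proof of Theorem 2

Suppose that two-loss schemes of every order exist in arbitrarily large dimensions. Take $\gamma=(1,\dots,1)$, and let $q(\kappa)$ be the linear coefficient of $Q$. The proof of (12) applies to (2) and gives

$$U_n\equiv\prod_m(1+q(\kappa_m))\Big[\nu^{(n)}+h^{(n-1)}\sum_m\frac{r(\kappa_m)}{1+q(\kappa_m)}\Big].$$

Fix $\kappa$ with $\omega=1$. Use $j$ copies of the pair $(\kappa,-\kappa)$ and $n-2j$ zero vectors, and call the left side $U_{n,j}(\eta)$. Then

$$U_{n,j}\equiv\Gamma^j\big[\nu^{(n)}+j\Lambda h^{(n-1)}\big]\pmod{\eta^\rho},\tag{20}$$

where $\Gamma=1+O(\eta)$ and $\Lambda$ do not depend on $n$ or $j$.

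Each $U_{n,j}$ is a polynomial in $\mathbb Ee^{\pm\eta J_\beta}$, $\mathbb Ee^{\pm\eta J_\alpha}$ and $\mathbb Ee^{\pm2\eta J_\alpha}$. So the $U_{n,j}$ are analytic on a common disc around $\eta=0$. They are real for imaginary $\eta$, since conjugation only permutes the rates.

Two instances of (20) determine $\Gamma$ and $\Lambda$ modulo $\eta^{\rho-2}$:

- If $\varepsilon>0$, take $(n,j)=(2,1),(3,1)$. These are independent linear equations for $\Gamma$ and $\Gamma\Lambda$, as in Appendix A.4.
- If $\varepsilon=0$, take $(n,j)=(2,1),(4,2)$ and divide, using $U_{2,1}=2c\eta^2+O(\eta^3)$.

The resulting formulas define analytic functions $\Gamma(\eta)$ and $\Lambda(\eta)$ that do not depend on the scheme. Since the order and dimension are arbitrary, (20) holds exactly for these functions, for all $n,j$.

Evaluate at $\eta=\mathrm i\tau$ with $\tau>0$ small, so that $\Gamma>0$ and $\Lambda$ is real. Let $\mathcal A_\varepsilon(x,\delta)$ be the time average of $\mathcal U[x+\delta\cos\tau t]$, taken with unit step and the convergent sums defining $M_\alpha,M_\beta$. Its Taylor series at $(1,0)$ is

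$$\sum_{j,l\ge0}U_{2j+l,\,j}(\mathrm i\tau)\,\frac{(\delta/2)^{2j}(x-1)^l}{(j!)^2\,l!}.$$

Summing (20) gives, near $(1,0)$,

$$\mathcal A_\varepsilon(x,\delta)=\Big\langle\nu(x+z)+\frac\Lambda2\,z\,h(x+z)\Big\rangle,\qquad z=\sqrt\Gamma\,\delta\cos\tau t,\tag{21}$$

where angle brackets denote the time average.

For $(x,\delta)\ne0$, the signal $x+\delta\cos\tau t$ cannot vanish at three consecutive unit-spaced times. Since $\alpha>0$, its second-moment average is positive at all times. Thus $\mathcal A_\varepsilon$ is real analytic away from the origin, also for $\varepsilon=0$. Equation (21) therefore extends to the connected cone $x>\sqrt\Gamma|\delta|$.

Scale $(x,\delta)$ to infinity within the cone. This removes $\varepsilon$ and gives

$$\mathcal A_0(1,\delta)=1+\frac\Lambda2\Big(1-\frac1{\sqrt{1-\Gamma\delta^2}}\Big),\qquad|\delta|<\Gamma^{-1/2}.$$

The left side stays bounded as $\delta\to\Gamma^{-1/2}$. Hence $\Lambda=0$ and $\mathcal A_0(1,\delta)=1$. By (8), however, the coefficient of $\delta^2$ in $\mathcal A_0(1,\delta)$ is $-c\tau^2/2+O(\tau^3)$. This is nonzero for small $\tau$, a contradiction. ∎
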